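# SHATTERED TREES AND STABLE DOMAINS OF ATTRACTION FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed law and a countable class of functions with finite envelope, we give necessary and sufficient conditions for the empirical process to converge to a Radon $p$-stable limit, $1\le p<2$. The normalization is regularly varying, the means are assumed bounded if $p>1$, and the sums are symmetrized if $p=1$. Besides finite-dimensional convergence there is a single, combinatorial condition: the class must split into finitely many pieces that shatter, on the sample, only trees of small total margin. For $p=2$ one non-random condition is added. The proof rests on an inequality, with no logarithmic loss, that bounds the Rademacher average of any bounded subset of $\mathbb R^n$ by the trees it shatters after a random rescaling of the coordinates. The same inequality characterizes the bounded symmetric stable processes. For $1<p<2$, trees cannot be replaced by shattered sets.

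**Key Words.** Empirical processes; stable domains of attraction; shattering; Littlestone trees; stable processes.

## 1. Introduction

Romo (1991), following the Gaussian theorem of Alexander (1987), proved that two necessary conditions suffice for a stable limit on a Vapnik-Červonenkis class: finite-dimensional convergence and tightness of the large observations. Our goal is to find what must replace the Vapnik-Červonenkis hypothesis for a general countable class and a given law. The answer, Corollary 2.7, is again a shattering condition, and it is necessary as well as sufficient.

Let $X_1,X_2,\dots$ be independent with law $P$ on $(S,\mathcal S)$. Throughout, $\mathcal F$ is a countable class of measurable functions whose envelope $F=\sup_{f\in\mathcal F}|f|$ is finite everywhere. The sequences $(\varepsilon_i)$, $(\xi_i)$ and $(U_i)$ consist of Rademacher, standard exponential and uniform $(0,1)$ variables, independent of each other and of everything else. The letter $C$ denotes a constant that may change from line to line.

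Let $T\subset\mathbb R^n$ be bounded. We write $T|I$ for its projection on the coordinates in $I$, $o_i(T)$ for half the oscillation of $x_i$ on $T$, and
$$wT=\{(w_ix_i)_{i\le n}:x\in T\},\qquad R(T)=E_\varepsilon\sup_{x\in T}\sum_i\varepsilon_ix_i .$$

By a *tree* we mean a finite rooted binary tree whose internal nodes carry labels $(i,h,t)$: a coordinate, a real level and a *margin* $t>0$. The two edges leaving such a node impose the constraints $x_i\ge h+t$ and $x_i\le h-t$. The set $T$ *shatters* the tree if each branch has a *witness*, that is, a point of $T$ satisfying all its constraints. Define
$$V(T)=\sup_{\text{shattered trees}}\ \min_{\text{branches}}\ (\text{sum of the margins on the branch}),$$
with $V(\emptyset)=-\infty$. This functional is increasing and translation invariant, and it is the supremum of its values on finite subsets. Joining two trees at a new root gives
$$V(T)\ge t+\min\{V(T\cap\{x_i\ge h+t\}),\,V(T\cap\{x_i\le h-t\})\}.\tag{1.1}$$
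For a class $\mathcal F$ put
$$T_n=T_n(\mathcal F)=\{(f(X_i))_{i\le n}:f\in\mathcal F\},\qquad V_n(\mathcal F)=V(T_n(\mathcal F)).$$
For finite classes $V_n$ is lower semicontinuous in the values $f(X_i)$, so it is measurable for countable ones.

LEMMA 1.1. Let $T$ be bounded and non-empty.

(a) $\max_io_i(T)\le V(T)\le\sum_io_i(T)$. For positive weights, $V(wT)$ is nondecreasing and $o_i(T)$-Lipschitz in $w_i$.

(b) $V(T)\le R(T)$.

(c) $V(T|I)\le V(T)\le V(T|I)+V(T|I^c)$.

(d) If $T=A_1\cup\dots\cup A_N$ and all $o_i(T)\le M$, then $V(T)\le4\max_kV(A_k)+4M\log N$.

(e) Let $T$ be the set of rows of a countable random array with independent columns. If all $o_i(T)\le M$ and $\Pr\{V(T)>t\}\le1/2$, then $EV(T)\le2(t+M)$.

PROOF. (a) In a shattered tree, the gap $(h-t,h+t)$ of a node lies between the $i$-th coordinates of two witnesses that satisfy all earlier constraints. So the gaps for coordinate $i$ along a branch are disjoint, and their margins add up to at most $o_i(T)$. Passing to $wT$ multiplies these margins by $w_i$. Trees with one internal node give the lower bound.

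(b) Descend a shattered tree, taking at each node the side given by the sign $\varepsilon_i$ of its coordinate. Let $x$ be a fixed witness of the branch obtained. Let $h_i$ be the level of the first node with coordinate $i$ on this branch, or $h_i=x_i$ if there is none. Then $h_i$ does not depend on $\varepsilon_i$. The later gaps for coordinate $i$ lie between the first gap and $x_i$, so $\varepsilon_i(x_i-h_i)$ is at least the sum of the margins for that coordinate. Sum over $i$ and take expectations.

(c) The first inequality is clear. For the second, descend a shattered tree, and let $A$ be the set of points of $T$ satisfying the constraints met so far. By (1.1), at a node of margin $t$ one of the two sides lowers $V(A|I)+V(A|I^c)$ by at least $t$. Take that side. At the leaf this quantity is still nonnegative.

(d) Descend in the same way, using $Q(A)=\sum_k\exp\{V(A\cap A_k)/M\}$. Since $t\le M$, (1.1) shows that the values of $Q$ on the two sides add up to at most
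$$(1+e^{-t/M})Q(A)\le2e^{-t/(4M)}Q(A).$$
Take the side with the smaller value. At the leaf $Q\ge1$.

(e) Cut $\{1,\dots,n\}$ into consecutive blocks, closing a block $I$ as soon as $V(T|I)>t$. Every block has $V(T|I)\le t+M$. By independence, at least $j$ blocks are closed with probability at most $2^{-j}$. Now use (c). ∎

We will also use a functional of majorizing measure type. Let $\varphi_\tau(x,y)\in[0,\infty]$ be nonincreasing in $\tau>0$ and vanish for $x=y$. For a finitely supported probability $\mu$ put
$$k_\mu(\tau)=-\sum_x\mu(x)\log\sum_y\mu(y)e^{-\varphi_\tau(x,y)},\qquad K=\sup_\mu\int_0^\infty k_\mu(\tau)\,d\tau .$$
Three choices of $\varphi$ occur.

- $K_\infty(T)$ corresponds to $e^{-\varphi_\tau(x,y)}=I\{\|x-y\|_\infty\le\tau\}$.
- $K_2(T)$ corresponds to $\varphi_\tau(x,y)=\|x-y\|_2^2/\tau^2$.
- The non-random quantity $\mathcal K_n(\mathcal F)$ corresponds to
$$\varphi_\tau(f,g)=\sum_{i=1}^nE\min\{1,(f-g)^2(X_i)/\tau^2\}.\tag{1.2}$$

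PROPOSITION 1.2. $K_2(T)\le C\,ER(\xi T)$, with $C$ universal.

PROOF. Let $L_x(r)=(-\log\mu\{y:\|x-y\|_2\le r\})^{1/2}$. The majorizing measure theorem, in Fernique's form, states that
$$\sum_x\mu(x)\int_0^\infty L_x(r)\,dr\le C\,E\sup_{x\in T}\sum_ig_ix_i$$
for independent standard normal $g_i$ (Talagrand (2021), Sections 2.10 and 3.3). By contraction, the right side is at most $C\,ER(\xi T)$.

Let $r(\tau)$ be the least $r$ with $\tau L_x(r)\le r$. Then $-\log\sum_y\mu(y)e^{-\|x-y\|_2^2/\tau^2}\le2r(\tau)^2/\tau^2$, and
$$\int_0^\infty\frac{2r(\tau)^2}{\tau^2}\,d\tau=4\iint\frac r{\tau^2}I\{r<\tau L_x(r)\}\,d\tau\,dr=4\int_0^\infty L_x(r)\,dr .\qquad∎$$

The next lemma converts random weights into smaller samples.

LEMMA 1.3. Let $\Lambda$ be $V$ or $R$, let $0<\alpha\le1$, and suppose that
$$\lambda(m):=E\Lambda(T_m)\le b\min\{\eta,A(m/n)^\alpha\},\qquad1\le m\le n.$$
If $w$ is positive and nonincreasing on $(0,1)$, then
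$$E\Lambda(w(U)T_n)\le b\sum_{k\ge0}w(2^{-k-1})\min\{\eta,4A2^{-\alpha k}\}.$$

PROOF. Both functionals are monotone in the weights and subadditive over coordinates. Hence
$$\Lambda(w(U)T_n)\le\sum_kw(2^{-k-1})\,\Lambda(T_n|\{i:U_i\le2^{-k}\}).$$
Let $N$ be binomial $(n,u)$. Clearly $E\lambda(N)\le b\eta$. If $un\ge1$, take $m=\lceil un\rceil$. Then $\lambda(N)\le(1+N/m)\lambda(m)$ gives $E\lambda(N)\le4Abu^\alpha$. If $un<1$, then $E\lambda(N)\le un\lambda(1)\le Abu^\alpha$. ∎

Stable domains of attraction are understood in spaces of stable type $p$ (see Marcus and Woyczyński (1979)). For classes of functions, Andersen, Giné and Zinn (1988) gave sufficient conditions by bracketing, and Romo (1991) and Arcones (1999) by uniform entropy. For the limit process, Marcus and Pisier (1984) and Talagrand (1988b) found metric conditions that are necessary for boundedness but in general not sufficient. The decomposition theorem of Bednorz and Martynek (2022) applies to general symmetric infinitely divisible processes. It asserts that a splitting exists into a part controlled by chaining and a part with no cancellation, and parts of the second kind are treated by Park and Pham (2024). Our criterion involves no splitting of the functions and is read from their values on the sample.

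Exact conditions of this kind go back to Vapnik and Červonenkis (1981) and Talagrand (1987) for the law of large numbers, and to Talagrand (1988a) for Donsker classes of sets. For functions, Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006) bound Gaussian averages by an integral of the largest shattered set at each scale. Such a bound cannot be reversed for individual classes.

The functional $V$ is a version, with inequalities as constraints, of the online dimension of Attias et al. (2023), which extends that of Littlestone (1988). Doron-Arad, Mehalel and Mossel (2026) bound that dimension above by a sup-norm entropy integral. Theorem 2.1 below goes in the opposite direction.

Several devices in our proofs have known ancestors. Inequality (2.2) is a weighted form of the Sauer-type recursion for Littlestone trees (see Ben-David, Pál and Shalev-Shwartz (2009)), and it is iterated as in Talagrand's partitioning schemes. The functional $K$ and chaining by relative entropy are close to Liu and Zadik (2026) and Audibert and Bousquet (2007). The comparison of a metric with a random one comes from the work on stable processes cited above.

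## 2. Main results

We begin with three inequalities, in which all constants are universal. The first is the combinatorial core of the paper.

THEOREM 2.1. For every bounded non-empty $T\subset\mathbb R^n$,
$$K_\infty(T)\le208\,EV(\xi T).$$

PROOF. We may assume that $T$ is finite. Distances are in the sup norm. Let $T(x,r)$ be the closed ball in $T$, and put $\phi(x,r)=EV(\xi T(x,r))$.

We claim that every $A\subset T$ of diameter at most $D$ has a partition into sets $B$ of diameter at most $3D/4$, with numbers $\ell(B)$ such that
$$\sum_Be^{-\ell(B)}\le1,\qquad D\,\ell(B)\le16\,[\phi(x,4D/3)-\phi(x,D/24)]\quad(x\in B).\tag{2.1}$$

Translate so that $A\subset[0,D]^n$. Put $\rho=D/24$ and $s=3\rho/2=D/16$. For $B\subset A$ let
$$B_i^+=B\cap\{x_i>3D/4\},\qquad B_i^-=B\cap\{x_i<D/4\}.$$
Define random variables by downward recursion, with the value $-\infty$ on the empty set:
$$\Psi_{n+1}(B)=\max_{x\in B}V(\xi T(x,\rho)),$$
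$$\Psi_i(B)=\max\Big\{\Psi_{i+1}(B),\ 5\rho\xi_i+\min_\pm\Psi_{i+1}(B_i^\pm)\Big\}.$$
They increase with $B$. Let $B^\rho$ be the $\rho$-neighborhood of $B$ in $T$. The neighborhoods of $B_i^\pm$ lie in $\{\pm(x_i-D/2)\ge5\rho\}$, so (1.1) and induction give $\Psi_i(B)\le V(\xi B^\rho)$. Also, $\Psi_{i+1}(B)$ depends on $\xi_i$ only through $\Psi_{n+1}$. By Lemma 1.1(a), it is therefore nondecreasing and $\rho$-Lipschitz in $\xi_i$.

Put $\psi_i=E\Psi_i$ and $Z_i=\exp(\psi_i/s)$. We show that
$$Z_i(B)\ge Z_{i+1}(B)+\min_\pm Z_{i+1}(B_i^\pm).\tag{2.2}$$
This is clear if one of $B_i^\pm$ is empty. Otherwise let
$$d=\psi_{i+1}(B)-\min_\pm\psi_{i+1}(B_i^\pm),\qquad\Delta=2\Psi_{i+1}(B)-\Psi_{i+1}(B_i^+)-\Psi_{i+1}(B_i^-).$$
Then $\Delta\ge0$, $E\Delta\le2d$, and $\Delta$ is $2\rho$-Lipschitz in $\xi_i$. Let $\Delta'$ be obtained from $\Delta$ by replacing $\xi_i$ with an independent copy $\xi_i'$. We have
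$$\Psi_i(B)-\Psi_{i+1}(B)\ge(5\rho\xi_i-\Delta)^+\ge(3\rho\xi_i-\Delta'-2\rho\xi_i')^+ .$$
Integrate first in $\xi_i$, using $E(a\xi_i-c)^+=ae^{-c/a}$ for $c\ge0$, and then apply Jensen's inequality:
$$\psi_i(B)-\psi_{i+1}(B)\ge3\rho\,e^{-2/3}e^{-d/s}\ge s\,e^{-d/s}\ge s\log(1+e^{-d/s}).$$
This is (2.2).

Start from the partition $\{A\}$. For $i=1,\dots,n$, split each current set $B$ into $B'$ and $B\setminus B'$, where $B'$ is whichever of $B_i^\pm$ has the smaller $Z_{i+1}$. Discard empty sets. On both parts $x_i$ oscillates by at most $3D/4$, and by (2.2)
$$Z_{i+1}(B')+Z_{i+1}(B\setminus B')\le Z_i(B).$$
So the final partition satisfies $\sum_BZ_{n+1}(B)\le Z_1(A)$. Take $\ell(B)=(\psi_1(A)-\psi_{n+1}(B))/s$. For $x\in B$ we have $A^\rho\subset T(x,4D/3)$ and $\psi_{n+1}(B)\ge\phi(x,\rho)$. This proves (2.1).

Now let $D_j=(3/4)^j\operatorname{diam}T$. Repeated use of the claim gives nested partitions $\mathcal A_j$ into sets of diameter at most $D_j$, with $\mathcal A_0=\{T\}$. Let $\ell_j(x)\ge0$ be the number attached to the cell of $\mathcal A_{j+1}$ that contains $x$. Since $(3/4)^{12}<1/24$,
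$$\sum_{j\ge0}D_j\ell_j(x)\le16\sum_{j\ge0}[\phi(x,D_{j-1})-\phi(x,D_{j+12})]\le208\,EV(\xi T).$$

Fix $\mu$. The numbers $e^{-(\ell_0+\dots+\ell_j)}$ add up to at most one over the cells of $\mathcal A_{j+1}$. Hence the Shannon entropy of $\mathcal A_{j+1}$ under $\mu$ is at most $\int(\ell_0+\dots+\ell_j)\,d\mu$. This entropy bounds $k_\mu(\tau)$ for $\tau\ge D_{j+1}$, and $k_\mu(\tau)=0$ for $\tau\ge D_0$. Therefore
$$\int_0^\infty k_\mu(\tau)\,d\tau\le\sum_j(D_j-D_{j+1})\sum_{l\le j}\int\ell_l\,d\mu=\int\sum_lD_l\ell_l\,d\mu ,$$
and the result follows. ∎

With exponential multipliers, shattering turns out to be exactly what the pairwise quantities (1.2) fail to detect.

THEOREM 2.2. Let $X_1,\dots,X_n$ be independent, not necessarily with the same law. Then
$$C^{-1}\big[\mathcal K_n(\mathcal F)+EV(\xi T_n)\big]\le ER(\xi T_n)\le C\big[\mathcal K_n(\mathcal F)+EV(\xi T_n)\big].$$

PROOF. By monotone convergence and translation, we may assume that $\mathcal F$ is finite and contains $0$. We may also assume that each $F(X_i)$ is integrable, since otherwise all three expressions are infinite.

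Since $Ee^{-Y^2}\le\exp(-\frac12E\min\{1,Y^2\})$, we have
$$E\exp\Big\{-\sum_i(f-g)^2(X_i)/\tau^2\Big\}\le e^{-\varphi_\tau(f,g)/2}.$$
Two applications of Jensen's inequality give $\mathcal K_n(\mathcal F)\le2EK_2(T_n)$. The lower bound now follows from Proposition 1.2 and Lemma 1.1(b).

For the upper bound, take independent copies $X_i^0,X_i^1$ of each $X_i$ and independent fair bits $\beta_i$. Realize $X_i=X_i^{\beta_i}$ and put $X_i'=X_i^{1-\beta_i}$. Let $\mathbf X$ be the list of the $2n$ points $X_i^0,X_i^1$. Let $f$ maximize $\sum_i\varepsilon_i\xi_if(X_i)$, with ties broken in a fixed order. Write $\mu$ for the law of $f$ and $\mu_{\mathbf X}$ for its conditional law given $\mathbf X$.

Put $\tau_j=2^j$, $j\in\mathbb Z$. Given all the variables above, draw independently

- $g_j$, with probabilities proportional to $\mu(g)\exp\{-\varphi_{\tau_j}(f,g)\}$;
- $h_j$, from $\mu_{\mathbf X}$ conditioned to be within $\tau_j$ of $f$ at every point of $\mathbf X$.

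Let $a_j$ and $c_j$ be the expected relative entropies of these two laws with respect to $\mu$ and $\mu_{\mathbf X}$, and let $e_j=E\varphi_{\tau_j}(f,g_j)$. Then $a_j+e_j=k_\mu(\tau_j)$. Likewise $c_j$ is the expectation of the sup-norm version of $k_{\mu_{\mathbf X}}(\tau_j)$ on $\mathbf X$. These functions are nonincreasing in $\tau$, so Theorem 2.1 and Lemma 1.1(c) give
$$\sum_j\tau_j(a_j+e_j+c_j)\le2\mathcal K_n(\mathcal F)+832\,EV(\xi T_n).\tag{2.3}$$

Let $q_j$ be the pointwise projection of $g_j$ on $[h_j-\tau_j,h_j+\tau_j]$. On $\mathbf X$ we have $|q_j-f|\le\min\{2\tau_j,|g_j-f|\}$. Since $(f,g_j)$ is independent of $(X_i')$,
$$E\sum_i(q_j-f)^2(X_i')\le4\tau_j^2e_j.\tag{2.4}$$

For $|a|\le1/2$ we have $Ee^{a\varepsilon_i\xi_i}=(1-a^2)^{-1}\le1+\frac43a^2$ and $e^{-2a^2}\le1-\frac43a^2$. Averaging over the bits, every fixed function $u$ with $|u|\le1/2$ on $\mathbf X$ satisfies
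$$E[e^{Y(u)}\mid\mathbf X]\le1,\qquad Y(u)=\sum_i\big(\varepsilon_i\xi_iu(X_i)-2u(X_i')^2\big).$$
Set $Y(u)=0$ for all other $u$. The function $u_j=(q_j-q_{j+1})/(12\tau_j)$ is bounded by $1/2$ on $\mathbf X$.

We apply the entropy inequality $E_QY\le H(Q|Q_0)+\log E_{Q_0}e^Y$. Here $Q$ is the actual joint law. Under $Q_0$ the functions $g_j,h_j,g_{j+1},h_{j+1}$ are instead drawn independently from $\mu,\mu_{\mathbf X},\mu,\mu_{\mathbf X}$. This gives $EY(u_j)\le a_j+c_j+a_{j+1}+c_{j+1}$, and with (2.4),
$$E\sum_i\varepsilon_i\xi_i(q_j-q_{j+1})(X_i)\le C\sum_{l=j}^{j+1}\tau_l(a_l+e_l+c_l).$$

As $j\to-\infty$, $q_j\to f$ uniformly on $\mathbf X$. As $j\to\infty$, eventually $q_j=g_j$ on $\mathbf X$, and the conditional law of $g_j$ tends to $\mu$. Since $|q_j|\le F$, dominated convergence gives $E\sum_i\varepsilon_i\xi_iq_j(X_i)\to0$. Sum over $j$ and use (2.3). ∎

With heavier weights the first term disappears.

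THEOREM 2.3. For every bounded non-empty $T\subset\mathbb R^n$,
$$V(T)\le R(T)\le C\,EV(U^{-1/2}T).\tag{2.5}$$
Moreover, $R(T)\le Ct$ whenever $\Pr\{V(U^{-1/2}T)>t\}\le1/2$.

PROOF. Jensen's inequality and Theorem 2.2, with $X_i=i$, give
$$R(T)\le ER(\xi T)\le C[K_2(T)+EV(\xi T)].$$
Let $(\zeta_i)$ be a further independent exponential sequence. Then
$$\Pr\{\|\zeta^{-1/2}(x-y)\|_\infty\le\tau\}=\exp(-\|x-y\|_2^2/\tau^2).$$
By Jensen's inequality and Theorem 2.1,
$$K_2(T)\le EK_\infty(\zeta^{-1/2}T)\le208\,EV(\xi\zeta^{-1/2}T).$$
Both $\xi_i$ and $\xi_i\zeta_i^{-1/2}$ exceed $r$ with probability at most $2/r^2$. So both are stochastically dominated by $\sqrt2\,U_i^{-1/2}$, and (2.5) follows from Lemma 1.1(a) and (b).

For the last assertion write $o_i=o_i(T)$. The hypothesis gives $\Pr\{\max_io_iU_i^{-1/2}\le t\}\ge1/2$, whence $\sum_io_i^2\le t^2$. The coordinates with $o_iU_i^{-1/2}>t$ contribute at most $\sum_i2o_i^2/t\le2t$ to $EV(U^{-1/2}T)$. The others contribute at most $4t$, by Lemma 1.1(e). ∎

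We turn to the limit theorems. Let $1\le p\le2$. Let $b_n>0$ be nondecreasing and regularly varying of index $1/p$, with $\inf_nb_n/\sqrt n>0$, which is automatic for $p<2$. Put
$$\nu_n(f)=b_n^{-1}\sum_{i=1}^n(f(X_i)-Pf)\quad(p>1),\qquad\nu_n(f)=b_n^{-1}\sum_{i=1}^n\varepsilon_if(X_i)\quad(p=1).$$
For $p>1$ we assume $\mathcal F\subset\mathcal L_1(P)$ and $\sup_{\mathcal F}|Pf|<\infty$. Until Corollary 2.7, constants may depend on $P$, $\mathcal F$ and $(b_n)$. Fix $0<\alpha<1/p$, with $\alpha>1/2$ if $p<2$. Regular variation gives
$$b_m\le C(m/n)^\alpha b_n,\qquad m\le n.\tag{2.6}$$

For a finite partition $\pi$ of $\mathcal F$, let $\mathcal F_\pi$ be the class of differences of two functions in the same piece, and let $F_\pi$ be its envelope. We use the criterion of van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6. It says that $\nu_n$ converges in law in $\ell^\infty(\mathcal F)$ to a Radon limit if, and only if, its finite-dimensional distributions converge and for each $\eta>0$ there is $\pi$ with
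$$\limsup_n\Pr\{\|\nu_n\|_{\mathcal F_\pi}>\eta\}\le\eta.\tag{2.7}$$
The limit is then $p$-stable, possibly degenerate. Our conditions are the following.

(i) The finite-dimensional distributions of $\nu_n$ converge.

(ii) For each $\eta>0$ there is a finite partition $\pi$ such that
$$\limsup_n\Pr\{\max_{\mathcal G\in\pi}V_n(\mathcal G)>\eta b_n\}\le\eta .$$

(iii) $\inf_\pi\limsup_n\mathcal K_n(\mathcal F_\pi)/b_n=0$.

It is convenient to separate large and small observations. Write $\mathcal F^t=\{fI_{\{F\le t\}}:f\in\mathcal F\}$ and $v(m,t)=EV_m(\mathcal F^t)$.

(L) $\lim_{M\to\infty}\limsup_nnP\{F>Mb_n\}=0$, and for each $\eta>0$ there is $\pi$ with $\limsup_nnP\{F_\pi>\eta b_n\}\le\eta$.

(S) $\lim_{\delta\to0}\limsup_n\Pr\{V_n(\mathcal F^{\delta b_n})>\eta b_n\}=0$ for each $\eta>0$.

LEMMA 2.4. (a) Conditions (i) and (ii) imply (L) and (S).

(b) Under (L) and (S), $\sup_nnP\{F>\delta b_n\}<\infty$ for every $\delta>0$, and
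$$\lim_{\delta\to0}\limsup_nv(n,\delta b_n)/b_n=0.\tag{2.8}$$
If also $p>1$, then $PF<\infty$ and
$$\lim_{M\to\infty}\limsup_nnb_n^{-1}P(F;F>Mb_n)=0.\tag{2.9}$$

(c) If $p=2$, then (i) and (ii) imply $E\max_{i\le n}F(X_i)=o(b_n)$ and $EV_n(\mathcal F)=o(b_n)$.

PROOF. (a) By Lemma 1.1(a), $\max_{i\le n}F_\pi(X_i)\le2\max_{\mathcal G\in\pi}V_n(\mathcal G)$. This gives the second part of (L). Choose one function $f_k$ in each piece, so that
$$F\le F_\pi+\max_k|f_k|.\tag{2.10}$$
Convergence of $\nu_n(f_k)$ implies the first part of (L) for $|f_k|$, and (2.10) transfers it to $F$. Finally, (S) follows from
$$V_n(\mathcal F^{\delta b_n})\le4\max_{\mathcal G\in\pi}V_n(\mathcal G)+4\delta b_n\log|\pi| .$$

(b) Given $M$ and $\delta$, there is $c>0$ with $Mb_{\lfloor cn\rfloor}\le\delta b_n$ for large $n$. This gives the tail bound. Lemma 1.1(e) gives (2.8). If $1/p<\beta<1$, then
$$nb_n^{-1}P(F;F>b_{2^Ln})\le C\sum_{l\ge L}2^{-l}b_{2^{l+1}n}/b_n\le C2^{-L(1-\beta)},$$
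which yields $PF<\infty$ and (2.9).

(c) Each $\nu_n(f)$ now has a Gaussian limit, so $nP\{|f|>\delta b_n\}\to0$ for every $\delta>0$. By (L) and (2.10) the same holds for $F$. Then (2.9) gives $nP(F;F>\delta b_n)=o(b_n)$. Both assertions follow, the second with the help of (2.8) and Lemma 1.1(a) and (c). ∎

THEOREM 2.5. If $\nu_n$ converges in law to a Radon limit, then (i) and (ii) hold. If $p=2$, then (iii) holds as well.

PROOF. Condition (i) is clear. We first show that for each $\eta>0$ there is $\pi$ with
$$\limsup_n\Pr\Big\{\Big\|\sum_{i\le n}\varepsilon_ih(X_i)\Big\|_{\mathcal F_\pi}>\eta b_n\Big\}\le\eta.\tag{2.11}$$
For $p=1$ this is (2.7). For $p>1$ we use the inequality of Montgomery-Smith (1993): partial sums of i.i.d. vectors satisfy $\Pr\{\|S_m\|>t\}\le3\Pr\{\|S_n\|>t/10\}$ for $m\le n$. Applied separately to the indices with $\varepsilon_i=1$ and with $\varepsilon_i=-1$, it gives (2.11) with $h-Ph$ in place of $h$. Refining $\pi$ makes $\|Ph\|_{\mathcal F_\pi}$ as small as we wish, and $b_n^{-1}\sum_{i\le n}\varepsilon_i$ is bounded in probability. This proves (2.11).

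By the Kahane and Paley-Zygmund inequalities, the norm in (2.11) is at least $\frac12R(T_n(\mathcal F_\pi))$ with conditional probability bounded below by a universal constant. Since $V_n(\mathcal G)\le R(T_n(\mathcal F_\pi))$ for all $\mathcal G\in\pi$, (ii) follows.

Let $p=2$. By (2.11), Lemma 2.4(c) and Hoffmann-Jørgensen's inequality (Ledoux and Talagrand (1991), Proposition 6.8), we can make $\limsup_nb_n^{-1}ER(T_n(\mathcal F_\pi))$ arbitrarily small. Fix one partition for which it is finite. Then $ER(T_m(\mathcal F_\pi))\le Cb_m$ for all $m$ and all its refinements $\pi$, with a single $C$. Apply (2.6) and Lemma 1.3 with $w(u)=\log(1/u)$ to obtain
$$\inf_\pi\limsup_nb_n^{-1}ER(\xi T_n(\mathcal F_\pi))=0.$$
The lower bound of Theorem 2.2 gives (iii). ∎

THEOREM 2.6. Assume either that $1\le p<2$ and (i), (L), (S) hold, or that $p=2$ and (i), (ii), (iii) hold. Then $\nu_n$ converges in law to a Radon limit.

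PROOF. Let $p<2$. The main step is
$$\lim_{\delta\to0}\limsup_nb_n^{-1}E\Big\|\sum_{i\le n}\varepsilon_i(fI_{\{F\le\delta b_n\}})(X_i)\Big\|_{\mathcal F}=0.\tag{2.12}$$
Conditions (L) and (S) pass to $\mathcal F\cup(-\mathcal F)$, the latter by Lemma 1.1(d). So for this step we may take $\mathcal F$ symmetric.

By (2.8) there is $\delta_0>0$ with $v(m,\delta_0b_m)\le Cb_m$ for all $m$. For $\delta\le\delta_0$ and $m\le n$, the tail bound in Lemma 2.4(b) and (2.6) give
$$\begin{aligned}v(m,\delta b_n)&\le v(m,\delta_0b_m)+mP(F;\delta_0b_m<F\le\delta_0b_n)\\&\le Cb_m+C\sum_{l\ge0:\,2^lm\le n}2^{-l}b_{2^{l+1}m}\le C(m/n)^\alpha b_n,\end{aligned}$$
because $\alpha<1$. Apply Theorem 2.3 conditionally on the sample, and then Lemma 1.3 with $w(u)=u^{-1/2}$. The normalized expectation in (2.12) is at most
$$C\sum_{k\ge0}2^{k/2}\min\{v(n,\delta b_n)/b_n,\ C2^{-\alpha k}\}.$$
Since $\alpha>1/2$, (2.8) gives (2.12).

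To verify (2.7), split each $h\in\mathcal F_\pi$ according to whether $F\le\delta b_n$, $\delta b_n<F\le Mb_n$, or $F>Mb_n$. For small $\delta$ the first part is negligible, uniformly in $\pi$, by (2.12) and symmetrization. For large $M$ so is the third, by (L) if $p=1$ and by (2.9) if $p>1$. The expected supremum of the second part is at most
$$2nb_n^{-1}P(F_\pi;\delta b_n<F\le Mb_n)\le2\eta\,nP\{F>\delta b_n\}+4M\,nP\{F_\pi>\eta b_n\}.$$
With $\delta$ and $M$ fixed, (L) makes this arbitrarily small. This settles the case $p<2$.

Let $p=2$. Given $\pi=\{\mathcal G_1,\dots,\mathcal G_N\}$, choose $f_k\in\mathcal G_k$ and put $\mathcal H=\bigcup_k(\mathcal G_k-f_k)\subset\mathcal F_\pi$. Lemmas 1.1(d) and 2.4(c) give $EV_n(\mathcal H)=o(b_n)$. Lemma 1.3 then gives $EV(\xi T_n(\mathcal H))=o(b_n)$. Since $0\in\mathcal H$, symmetrization and Theorem 2.2 yield
$$\limsup_nE\|\nu_n\|_{\mathcal F_\pi}\le8\limsup_nb_n^{-1}ER(T_n(\mathcal H))\le C\limsup_n\mathcal K_n(\mathcal F_\pi)/b_n$$
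with $C$ universal. So (iii) implies (2.7). ∎

Theorems 2.5 and 2.6, with Lemma 2.4(a), give the characterization.

COROLLARY 2.7. Let $\mathcal F$ be countable with finite envelope, and with bounded means if $p>1$. Let $b_n$ and $\nu_n$ be as above. For $1\le p<2$ the following are equivalent:

(a) $\nu_n$ converges in law in $\ell^\infty(\mathcal F)$ to a Radon $p$-stable limit;

(b) (i) and (ii) hold;

(c) (i), (L) and (S) hold.

For $p=2$, (a) holds if, and only if, (i), (ii) and (iii) hold.

For $p<2$ nothing has been assumed about the paths of the limit. They too are governed by shattering. Let $\Gamma_i$ be the arrival times of an independent unit Poisson process. For $\mathcal F\subset\mathcal L_p(P)$ consider the LePage representation of a symmetric $p$-stable process,
$$Z(f)=\sum_{i\ge1}\varepsilon_i\Gamma_i^{-1/p}f(X_i),\qquad\text{and put}\qquad V_\infty=\sup_nV(\Gamma^{-1/p}T_n).$$

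THEOREM 2.8. For $1\le p<2$, $Z$ is almost surely bounded on $\mathcal F$ if, and only if, $V_\infty<\infty$ almost surely. For $1<p<2$ and a universal $C$,
$$EV_\infty\le E\sup_{f\in\mathcal F}Z(f)\le\frac C{\sqrt{2-p}}\,EV_\infty .$$

PROOF. Given $(\Gamma_i,X_i)$, each $Z(f)$ is a Rademacher series with square-summable coefficients. Approximation by finite subclasses shows that
$$R_\infty:=E_\varepsilon\sup_fZ(f)=\sup_nR(\Gamma^{-1/p}T_n)\ge V_\infty .$$
Bounded Rademacher processes have integrable suprema (Ledoux and Talagrand (1991), Chapter 4). Hence $Z$ is almost surely bounded exactly when $R_\infty<\infty$ almost surely.

The points $(\Gamma_iU_i^{p/2},X_i)$ form a Poisson process whose intensity is $EU_1^{-p/2}=2/(2-p)$ times that of $(\Gamma_i,X_i)$. Since $V_\infty$ does not depend on the enumeration of the points,
$$\widetilde V:=\sup_nV(U^{-1/2}\Gamma^{-1/p}T_n)\ \overset{d}{=}\ \Big(\frac2{2-p}\Big)^{1/p}V_\infty .$$
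By Theorem 2.3, $R_\infty$ is at most a constant times a conditional median of $\widetilde V$ given $(\Gamma_i,X_i)$, and also at most a constant times its conditional mean. Both assertions follow, because $(2-p)^{1/2-1/p}$ is bounded. ∎

The classical conditions use shattered sets. Let $V^\square(T)$ be the supremum of $\sum_{i\in J}t_i$ over sets $J$, levels $h_i$ and margins $t_i>0$ with the following property: for each $y\in\{\pm1\}^J$, some $x\in T$ has $y_i(x_i-h_i)\ge t_i$ for all $i\in J$. This quantity cannot replace $V$, even if it is computed for the absolutely convex hull.

PROPOSITION 2.9. Let $1<p<2$ and $b_n=n^{1/p}$. There are $P$ and a countable class with finite envelope and bounded means such that (i) and (L) hold and $EV^\square(\operatorname{absconv}T_n)=o(b_n)$, but $\nu_n$ has no Radon limit.

PROOF. Fix an even $k\ge4$ with $\gamma=1-\log2/\log k>1/p$. For $d=2,4,8,\dots$, let $S_d$ be the set of non-root vertices of a $k$-ary tree of depth $d$. Give each vertex mass $1/n_d$, where $n_d=d|S_d|$. Let $S$ be the disjoint union of the $S_d$.

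Group the children of each vertex in pairs. A *selection* picks the root, and one vertex from each pair of children of every picked vertex. It picks $m_l=(k/2)^l$ vertices at level $l$. Associate with it the function $x$ equal to $1/m_l$ at those vertices, $1\le l\le d$, and to $0$ elsewhere. Let $\mathcal F$ consist of all the functions $c_dx$, where $c_d=n_d^{1/p}/d$. Their means are at most one.

Given a set $J$ of vertices, let $y_v=(-1)^{a(v)}$, where $a(v)$ counts the proper ancestors of $v$ in $J$. These signs add up to $0$ or $1$ along each root-to-leaf path, and each $x$ is an average of indicators of such paths. The sample points in a shattered set are distinct. Comparing the patterns $y$ and $-y$ therefore gives
$$V^\square(\operatorname{absconv}T_n)\le\sup_dc_d\min\{1,Y_d\},\qquad Y_d=\max_x\sum_{i\le n}x(X_i),\tag{2.13}$$
where the maximum is over the selections in $S_d$.

Suppose $u=n/n_d\le1$, and let $r=\lceil\log_k(1/u)\rceil$. Then $k^{-r}\le u$ and $2^ru\le2u^\gamma$. A level $l\le r$ contributes at most $2^lu$ to $EY_d$. For $l>r$, the picked vertices of level $l$ lie among the $2^rm_l$ descendants of those picked at level $l-r$. There are at most $4^{m_{l-r}}$ such sets of descendants. The expected maximum of $N$ binomial variables of mean $a$ is at most $\log N+2a$. So level $l$ contributes at most $2(2/k)^r+2^{r+1}u\le8u^\gamma$. Consequently, for all $n$,
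$$n^{-1/p}c_dE\min\{1,Y_d\}\le d^{-1}u^{-1/p}\min\{1,8du^\gamma\}\le8d^{1/(p\gamma)-1}.$$
The right side is summable over $d=2,4,8,\dots$, and for fixed $d$ the left side tends to $0$. So the expectation of (2.13) is $o(n^{1/p})$. In particular $\max_{i\le n}F(X_i)/n^{1/p}\to0$ in probability, that is, $t^pP\{F>t\}\to0$. This gives (L), and (i) with zero limits.

Now take $n=n_d$ and put $s_v=\sum_{i\le n}\varepsilon_iI\{X_i=v\}$. Descend the tree, picking in each pair $\{v,v'\}$ a vertex with the larger $s_v$. Given the observations in earlier levels, the vertices of a level are exchangeable. Thus each level contributes to $E\sum_i\varepsilon_ix(X_i)$ the amount
$$\tfrac12E|s_v-s_{v'}|\ge(1-2/n)^{n-1}\ge1/10 .$$
Hence $ER(T_n)\ge n^{1/p}/10$ for $n=n_d$. If $\nu_n$ had a Radon limit, then (2.12), together with $nP(F;F>\delta b_n)=o(b_n)$, would give $ER(T_n)=o(n^{1/p})$. This is a contradiction. ∎

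REMARKS. (a) Condition (i) of Romo (1991), the eventual tightness of $n\mathcal L^*(b_n^{-1}\delta_{X_1})$ outside neighborhoods of zero, implies (L). Indeed, a compact subset of $\ell^\infty(\mathcal F)$ is bounded, and all its elements are nearly constant on the pieces of some finite partition. For countable classes, therefore, (S) is exactly the hypothesis that completes his two necessary conditions.

(b) The weights in (2.5) cannot be made lighter. For $T=\{\pm(1,\dots,1)\}$, $R(T)$ has order $\sqrt n$ and $V(wT)=\max_iw_i$. So (2.5) fails for i.i.d. weights with $t^2\Pr\{w_1>t\}\to0$. The class $\{1,-1\}$ shows likewise that the factor $(2-p)^{-1/2}$ in Theorem 2.8 has the right order as $p\to2$.

(c) Condition (iii) cannot be dropped when $p=2$. Take $b_n=\sqrt n$, the indicators of the finite subsets of $\{2,3,\dots\}$, and $P\{k\}$ proportional to $(k\log k)^{-2}$. Then $V_n$ is half the number of distinct observations, whose mean is $o(\sqrt n)$, so (i) and (ii) hold. But $\sum_kP\{k\}^{1/2}=\infty$, so the limiting Gaussian process is unbounded.

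## REFERENCES

ALEXANDER, K.S. (1987). The central limit theorem for empirical processes on Vapnik-Červonenkis classes. *Ann. Probab.* 15, 178-203.

ANDERSEN, N.T., GINÉ, E. and ZINN, J. (1988). The central limit theorem for empirical processes under local conditions: the case of Radon infinitely divisible limits without Gaussian component. *Trans. Amer. Math. Soc.* 308, 603-635.

ARCONES, M.A. (1999). Weak convergence for the row sums of a triangular array of empirical processes indexed by a manageable triangular array of functions. *Electron. J. Probab.* 4, no. 7.

ATTIAS, I., HANNEKE, S., KALAVASIS, A., KARBASI, A. and VELEGKAS, G. (2023). Optimal learners for realizable regression: PAC learning and online learning. arXiv:2307.03848.

AUDIBERT, J.-Y. and BOUSQUET, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.* 8, 863-889.

BEDNORZ, W. and MARTYNEK, R. (2022). The suprema of infinitely divisible processes. *Ann. Probab.* 50, 397-417.

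BEN-DAVID, S., PÁL, D. and SHALEV-SHWARTZ, S. (2009). Agnostic online learning. *Proc. 22nd Conference on Learning Theory.*

DORON-ARAD, I., MEHALEL, I. and MOSSEL, E. (2026). Online realizable regression and applications for ReLU networks. arXiv:2602.19172.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

LITTLESTONE, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 285-318.

LIU, J. and ZADIK, I. (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

MARCUS, M.B. and PISIER, G. (1984). Characterizations of almost surely continuous p-stable random Fourier series and strongly stationary processes. *Acta Math.* 152, 245-301.

MARCUS, M.B. and WOYCZYŃSKI, W.A. (1979). Stable measures and central limit theorems in spaces of stable type. *Trans. Amer. Math. Soc.* 251, 71-102.

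MENDELSON, S. and VERSHYNIN, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* 152, 37-55.

MONTGOMERY-SMITH, S.J. (1993). Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.* 14, 281-285.

PARK, J. and PHAM, H.T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.* 199, 1293-1321.

ROMO, J. (1991). Stable limits for empirical processes on Vapnik-Červonenkis classes of functions. Working Paper 91-16, Universidad Carlos III de Madrid.

RUDELSON, M. and VERSHYNIN, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164, 603-648.

TALAGRAND, M. (1987). The Glivenko-Cantelli problem. *Ann. Probab.* 15, 837-870.

TALAGRAND, M. (1988a). Donsker classes of sets. *Probab. Theory Related Fields* 78, 169-191.

TALAGRAND, M. (1988b). Necessary conditions for sample boundedness of p-stable processes. *Ann. Probab.* 16, 1584-1595.

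TALAGRAND, M. (2021). *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*, 2nd ed. Springer, Cham.

van der VAART, A.W. and WELLNER, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

VAPNIK, V.N. and ČERVONENKIS, A.Ya. (1981). Necessary and sufficient conditions for the uniform convergence of means to their expectations. *Theory Probab. Appl.* 26, 532-553.
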